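# QAT: QUANTILE-ALIGNED TESTING AND THE DISTANCE TO NO COORDINATE CONTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how far two conditional distributions must be from the localized no-contribution hypothesis of Anonymous (2027) before a test can reject it. That hypothesis standardizes each population by its own probability integral transforms (PITs). The total variation distance to it can be arbitrarily smaller than the standardized contrast. We show that this distance equals, up to constants, the smallest penalized contrast over all monotone recalibrations. We then determine the minimax exponent of testing in this distance for every vector of response smoothnesses and every covariate dimension. When a non-target coordinate is sufficiently rough, a new exponent appears. Without covariates, for $p$ responses of smoothness $s$ with $4s+p<4$, the rate is $n^{-3s/(4s+p+2)}$ up to logarithms. This is slower than the rate with known PITs, yet faster than the error $n^{-s/2}$ associated with estimating them. The rate is attained by a test that realigns the two quantile grids using the dependence in the data. The result extends to testing equality of copulas.

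## 1 INTRODUCTION

Anonymous (2027) say that a response coordinate $Y_j$ does not contribute to the discrepancy between two populations at a covariate profile $\boldsymbol x_0$ if two things are preserved: its conditional marginal, and its association with $\boldsymbol Y_{-j}$ on the PIT scale. Each population has its own PITs, so the hypothesis ignores monotone recalibration of the non-target coordinates. Their kernel test is consistent against fixed alternatives.

This invariance also affects the alternatives. A slight change in a non-target marginal moves its quantiles, and hence moves all the fine structure of the standardized distribution. A pair with a large standardized contrast can therefore be almost identical to a pair that satisfies the null. We ask: *how far is a given pair from having no contribution from $Y_j$, and how small a distance can be detected?*

Suppose that $\boldsymbol X\in\mathbb R^d$, that localization at $\boldsymbol x_0$ has bias of order $\beta$, and that the standardized response density has smoothness $s_r$ in coordinate $r\in[p]$. Put

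$$q=2+\frac d\beta,\qquad \kappa=\sum_{r=1}^p\frac1{s_r},\qquad s_*=\min_{r\ne j}s_r,\qquad \kappa_*=2q\Big(\frac1{s_*}-1\Big).$$

Up to logarithms, the smallest detectable distance with $n$ observations per population is

$$\varepsilon_n=n^{-2/(2q+\nu)},\qquad \nu=\kappa+\frac{(\kappa_*-\kappa)_+}{2q-1}. \tag{1}$$

Two benchmarks help in reading (1). With known PITs, $\nu$ is replaced by $\kappa$. Estimated conditional quantiles have errors of order $n^{-1/q}$, which for $s_*<1$ can change the standardized density by $n^{-s_*/q}$. This corresponds to replacing $\nu$ by $\kappa_*$. When $\kappa<\kappa_*$, the optimal test pays exactly the fraction $1/(2q-1)\le 1/3$ of the gap between the two.

We establish three results.

1. **A formula for the distance to the null.** It holds up to constants and requires no smoothness.
2. **A quantile-aligned test (QAT).** It deletes a few quantile strips from each population so as to minimize a chi-squared statistic, and attains (1) with no logarithmic loss.
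3. **A matching lower bound.** No test improves (1) by more than a power of $\log n$. One unknown marginal suffices for this bound.

### 1.1 Related Work

**Minimax and copula testing.** The classical rate $n^{-2s/(4s+p)}$ goes back to Ingster (1987); see Arias-Castro et al. (2018) for two samples. Rémillard & Scaillet (2009) test equality of copulas. Gayraud & Tribouley (2011) obtain adaptive minimax goodness-of-fit rates for copula densities and indicate a two-sample extension. Einmahl & van den Akker (2011) show that a *known* nonsmooth copula can improve estimation of the marginals. Here the copula is unknown. To our knowledge, the exponent in (1) for $\kappa<\kappa_*$ is new even for unconditional equality of copulas.

**Testing up to alignment.** Collier (2012) studies minimax testing of whether two noisy curves differ by a single shift. Our nuisance is a monotone map, whose effective dimension can grow polynomially with $n$. Ferreira Pinto & Harms (2023) find a polynomial cost for uniformity testing when only the ordered parities of a sample are seen, and introduce an edit distance between distributions. Our search resembles dynamic time warping (Sakoe & Chiba, 1978).

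**Borrowed techniques.** The Poisson statistic is the $\ell_2$ statistic of Chan et al. (2014). The square-root cost of high confidence is known from Diakonikolas et al. (2021). Using histograms at high smoothness follows Ingster (1987) and Arias-Castro et al. (2018). Restricting Fourier support to match moments under random shifts is an idea from multi-reference alignment (Bandeira et al., 2020).

## 2 Distance to the No-Contribution Hypothesis

Let $p\ge2$. For $\ell\in\{1,2\}$, let $F^{(\ell)}$ be the conditional law of $\boldsymbol Y$ at $\boldsymbol x_0$, with continuous marginals $F^{(\ell)}_r$. Subscripts denote marginals throughout. Let $G^{(\ell)}$ be the law of the PITs $U_r=F_r^{(\ell)}(Y_r)$, and let $\mathcal U$ be the uniform law on $[0,1]$. The hypothesis of Anonymous (2027) is

$$H_{0,j}:\quad F_j^{(1)}=F_j^{(2)},\quad C_j^{(1)}=C_j^{(2)},\qquad\text{where } C_j^{(\ell)}=G^{(\ell)}-\mathcal U\otimes G^{(\ell)}_{-j}.$$

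Write $\|\cdot\|$ for the total variation norm, normalized as the $L^1$ norm of a density. Define

$$D_j=\inf\big\{\|F^{(1)}-\widetilde F^{(1)}\|+\|F^{(2)}-\widetilde F^{(2)}\|\big\},$$

where the infimum runs over all pairs with continuous marginals that satisfy $H_{0,j}$.

A family of *working PITs* $\boldsymbol S$ consists of arbitrary continuous CDFs $S_r^{(\ell)}$, $r\neq j$. Let $P^{(\ell)}$ be the image of $F^{(\ell)}$ when $Y_r$ is replaced by $S^{(\ell)}_r(Y_r)$ for every $r\ne j$. Set

$$R_j(\boldsymbol S)=\big\|P^{(1)}-P^{(2)}-F_j^{(1)}\otimes(P^{(1)}_{-j}-P^{(2)}_{-j})\big\|+\sum_{\ell=1}^2\sum_{r\ne j}\|P^{(\ell)}_r-\mathcal U\|. \tag{2}$$

We call the signed measure in the first term the *contrast*. At the true PITs, the second term is zero and the contrast vanishes exactly under $H_{0,j}$. Indeed, its $j$th marginal is $F_j^{(1)}-F_j^{(2)}$. When that marginal vanishes, the common PIT and quantile function of coordinate $j$ carry the contrast to $C_j^{(1)}-C_j^{(2)}$ and back.

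**Proposition 2.1.** *For every pair with continuous marginals,*

$$\frac1{p+3}\inf_{\boldsymbol S}R_j(\boldsymbol S)\le D_j\le14\inf_{\boldsymbol S}R_j(\boldsymbol S).$$

The true PITs can be far from optimal in this formula. Take $p=2$ and the copula densities $1\pm\cos\{2\pi k(y_1+y_2)\}$, with $k$ an integer. At the true PITs, $R_1=R_2=4/\pi$. Translating one working PIT by $1/(2k)$ gives $R_j=O(1/k)$ for either target. Thus both $D_1$ and $D_2$ tend to zero while the laws stay at distance $4/\pi$. The coordinate nulls jointly imply equality of the laws (Anonymous, 2027, Proposition 2.1), but this implication is not stable in total variation.

## 3 Quantile Alignment

From now on $j=1$, and the other coordinates are ordered so that $s_2=s_*$. We observe independent i.i.d. samples of $(\boldsymbol X,\boldsymbol Y)$, of size $n$ from each population.

### 3.1 Model and Resolution

Fix $\beta,s_1,\dots,s_p>0$ and $L\ge 1$. Both populations satisfy the following conditions.

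**Assumption 3.1.** *For $0<b\le1$, the event $\|\boldsymbol X-\boldsymbol x_0\|_\infty\le b$ has probability at least $b^d/L$. The law of $\boldsymbol Y$ given this event has a density with respect to $F^{(\ell)}$ that differs from $1$ by at most $Lb^\beta$.*

For $\beta\le2$, this holds with a suitable $L$ if the covariate density is positive and Lipschitz and the conditional density ratio is uniformly $\beta$-Hölder in $\boldsymbol x$. We allow $d=0$, meaning no covariate and $q=2$.

**Assumption 3.2.** *At $\boldsymbol x_0$, the vector $(Y_1,U_2,\dots,U_p)$ has a density $f^{(\ell)}$ on $[0,1]^p$. For each $r$, every univariate section of $f^{(\ell)}$ in coordinate $r$ has $C^{s_r}$ norm at most $L$.*

The $C^s$ norm bounds the derivatives of order $0,\dots,\lceil s\rceil-1$ and the Hölder constant of order $s-\lceil s\rceil+1$ of the last one. The non-target marginals are arbitrary continuous distributions.

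Write $\varepsilon=\varepsilon_n$. Let $k_r$ be the least multiple of $\lceil s_r\rceil$ that is at least $\varepsilon^{-1/s_r}$, and put $K=\prod_rk_r$. For $r\ge2$, set

$$\eta_r=\max\{n^{-1/q},(k_r/n)^{1/(q-1)}\},\qquad J_r=\lceil k_r\eta_r\rceil .$$

Axis $r$ will be cut into $k_r$ strips and realigned at $J_r$ places. Call it *flexible* if $J_r>1$.

Split each sample into $p+4$ nearly equal parts. An *$a$-draw* is a response whose covariate lies within $a^{1/\beta}$ of $\boldsymbol x_0$. Let $c_0=1/\{2L(p+4)\}$. For $n^{-1/q}\le a\le1$, a part contains at least $c_0na^{q-2}$ such draws with probability tending to one. Put

$$N_r=\lfloor c_0n\eta_r^{q-2}\rfloor,\qquad N=\lfloor c_0n\varepsilon^{q-2}/4\rfloor,\qquad\lambda=2^{2-p}N/K.$$

### 3.2 The Aligned Statistic

Each use of data below takes a fresh part. If a step cannot be carried out, the test accepts.

**Grids.** Cut the target axis into $k_1$ equal strips. For each $\ell$ and $r\ge2$, cut axis $r$ at the empirical $a/k_r$-quantiles, $0<a<k_r$, of $N_r$ many $\eta_r$-draws from population $\ell$. For $r\ge3$, let $\widehat m^{(\ell)}_{r,a}$ be the relative frequency of strip $a$ among $N$ many $\varepsilon$-draws.

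**Tables.** For each $\ell$, form two lists of $4N$ vectors. The first consists of $\varepsilon$-draws from population $\ell$. The second combines target coordinates of $\varepsilon$-draws from population 1 with non-target coordinates of independent $\varepsilon$-draws from population $\ell$.

Process both lists on the grid of population $\ell$. In each strip of axis 2, select the first $\mathrm{Poisson}(N/k_2)$ vectors, with independent Poisson numbers. Retain a selected vector in cell $\boldsymbol a$ with probability $\prod_{r\ge3}(2k_r\widehat m^{(\ell)}_{r,a_r})^{-1}$. These steps compensate for unequal strip masses. Call the resulting count tables $Z^{(\ell)}$ and $\widetilde Z^{(\ell)}$.

**Alignments.** A *segmentation* of axis $r\geq 2$ divides its strips into $J_r$ consecutive groups whose sizes satisfy

$$\sum_{b=1}^{J_r}|m_b-k_r/J_r|\le(A+1)J_r, \tag{3}$$

where $A$ is a constant. An *alignment* $\pi$ chooses a segmentation for every $\ell$ and $r\ge2$. In group $b$, both populations keep their first $\min(m_b^{(1)},m_b^{(2)})$ strips. The other strips are deleted and the kept ones are renumbered. All four tables then have the same shape. Define

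$$V=Z^{(1)}+\widetilde Z^{(2)},\qquad W=\widetilde Z^{(1)}+Z^{(2)},\qquad T_\pi=\sum_{\boldsymbol a}\{(V_{\boldsymbol a}-W_{\boldsymbol a})^2-V_{\boldsymbol a}-W_{\boldsymbol a}\}.$$

QAT rejects when

$$\min_\pi T_\pi>A'\lambda^2K\varepsilon^2. \tag{4}$$

If at most one axis is flexible, as always holds for $p=2$, then $T_\pi$ is additive over its groups. Dynamic programming over the two strip indices, the group index and the two budgets in (3) then computes the minimum in polynomial time.

## 4 Optimal Testing of the No-Contribution Hypothesis

Fix $\alpha\in(0,1/2)$. Constants may depend on $\alpha,L,p,d,\beta,s_1,\dots,s_p$. All statements concern populations satisfying Assumptions 3.1–3.2 and sufficiently large $n$.

### 4.1 Level and Power

**Theorem 4.1.** *There are constants $A,A',C$ such that QAT rejects with probability at most $\alpha$ whenever $H_{0,1}$ holds, and with probability at least $1-\alpha$ whenever $D_1\ge C\varepsilon_n$. If the non-target marginals at $\boldsymbol x_0$ are known, there is a test with the same guarantees for $D_1\ge Cn^{-2/(2q+\kappa)}$.*

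The proof shows that there are $e^{O(H)}$ alignments, where $H=\varepsilon_n^{-(\nu-\kappa)}$. Searching over them multiplies the required local sample size by only $\sqrt H$. Proposition 2.1 ensures that no alignment can conceal a pair that is far from the null.

### 4.2 Minimax Lower Bound

**Theorem 4.2.** *Suppose $L$ exceeds a constant depending only on $p,d,\beta,s_1,\dots,s_p$. There is $c>0$ such that no test has level $\alpha$ and power at least $1-\alpha$ against all pairs with*

$$D_1\ge\begin{cases}c\,\varepsilon_n,&\kappa\ge\kappa_*,\\ c\,\varepsilon_n(\log n)^{-12},&\kappa<\kappa_*.\end{cases}$$

*With known marginals, the same holds for $D_1\ge cn^{-2/(2q+\kappa)}$.*

In the hard null instances, the two populations carry the same oscillating pattern, displaced by small random changes in one marginal. In the hard alternatives, the second pattern is negated. The pattern has higher peaks than troughs, so no recalibration undoes the negation. Its spectrum is so concentrated, however, that the random displacements hide the sign.

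**Corollary 4.3.** *Replace $H_{0,1}$ by $G^{(1)}=G^{(2)}$, and $D_1$ by the distance to this hypothesis. Impose Assumption 3.2 on the copula densities and put $s_*=\min_{r\in[p]}s_r$. Then the upper and lower bounds of Theorems 4.1–4.2 remain valid.*

## 5 Examples

Table 1 evaluates (1).

**Table 1: Exponents $e$ in the rate $n^{-e}$.**

| Covariate | Target smoothness | Other smoothnesses | Known PITs | Unknown PITs | Benchmark $s_*/q$ |
|---|---|---|---|---|---|
| none | $1/4$ | $1/4$ | $1/6$ | $3/20$ | $1/8$ |
| none | $4$ | $1/2,4,4,4$ | $2/7$ | $3/11$ | $1/4$ |
| none | $1/2$ | $4,4,4,4$ | $2/7$ | $2/7$ | – |
| none | $1/2$ | $1/2$ | $1/4$ | $1/4$ | $1/4$ |
| $d=\beta=1$ | $1/2$ | $1/2$ | $1/5$ | $5/26$ | $1/6$ |

The second and third rows differ only in which coordinate is tested. Roughness incurs the extra cost only in a non-target coordinate, because the null already aligns the target axis. The last two rows show that localization can create a cost that the unconditional problem does not have.

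## 6 Conclusion

Population-specific standardization makes the distance to no contribution an alignment distance. Its minimax testing exponent is given by (1). Unknown PITs cost a power of $n$ exactly when $\kappa<\kappa_*$. In that regime the optimal test compares the populations at a finer resolution than that of their estimated quantiles.

Three questions remain open here: the logarithmic gap for $\kappa<\kappa_*$, adaptation to unknown smoothness, and polynomial-time computation with several flexible axes.

## REFERENCES

Anonymous. LTCC: Localized testing of coordinate contributions to conditional distribution discrepancy. Under review at ICLR, 2027.

E. Arias-Castro, B. Pelletier, and V. Saligrama. Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *Journal of Nonparametric Statistics*, 2018.

A. S. Bandeira, J. Niles-Weed, and P. Rigollet. Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning*, 2020.

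S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. In *SODA*, 2014.

O. Collier. Minimax hypothesis testing for curve registration. *Electronic Journal of Statistics*, 2012.

I. Diakonikolas, T. Gouleakis, D. M. Kane, J. Peebles, and E. Price. Optimal testing of discrete distributions with high probability. In *STOC*, 2021. arXiv:2009.06540.

J. H. J. Einmahl and R. van den Akker. Superefficient estimation of the marginals by exploiting knowledge on the copula. *Journal of Multivariate Analysis*, 102(9):1315–1319, 2011.

R. Ferreira Pinto Jr. and N. Harms. Distribution testing under the parity trace. arXiv:2304.01374, 2023.

G. Gayraud and K. Tribouley. A goodness-of-fit test for copula densities. *TEST*, 2011. arXiv:0902.4842.

Yu. I. Ingster. Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory of Probability and Its Applications*, 1987.

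B. Rémillard and O. Scaillet. Testing for equality between two copulas. *Journal of Multivariate Analysis*, 2009.

H. Sakoe and S. Chiba. Dynamic programming algorithm optimization for spoken word recognition. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 1978.

## A Proof of Proposition 2.1

*Proof.* Take $j=1$.

**Step 1: the lower bound.** Given a null pair at total distance $u$, use its marginal CDFs as working PITs. Its own contrast vanishes and its transformed non-target marginals are uniform. Mapping and marginalization contract total variation. Hence the first term of (2) is at most $4u$ and the second is at most $(p-1)u$.

**Step 2: equalizing the marginals.** Fix $\boldsymbol S$, and write $R=R_1(\boldsymbol S)$ and $F_1=F_1^{(1)}$. The first term of (2) is at least $\|F_1-F_1^{(2)}\|$. Apply maximal couplings coordinate by coordinate to make all non-target marginals uniform and both target marginals equal to $F_1$. The resulting laws satisfy $\sum_\ell\|Q^{(\ell)}-P^{(\ell)}\|\le R$, so their contrast has norm at most $3R$.

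**Step 3: an exact null pair.** Let $\Delta_+-\Delta_-$ be the Jordan decomposition of $Q^{(1)}_{-1}-Q^{(2)}_{-1}$. Its two parts have the same mass $h\le1$ and the same univariate marginals. Taking positive or negative parts is a contraction, so

$$\|(Q^{(1)}-Q^{(2)})_\pm-F_1\otimes\Delta_\pm\|\le3R.$$

Put $M=Q^{(1)}\wedge Q^{(2)}$ and write $M_1=wF_1$. Since $Q^{(1)}=M+(Q^{(1)}-Q^{(2)})_+$, we have $\int|w-(1-h)|\,\mathrm dF_1\le3R$.

Define $M'=(1-h)M/w$ on $\{w>0\}$ and $M'=(1-h)F_1\otimes\mathcal U^{\otimes(p-1)}$ on $\{w=0\}$. Then $\|M'-M\|\le3R$. The probability laws

$$M'+F_1\otimes\Delta_+,\qquad M'+F_1\otimes\Delta_-$$

are within $6R$ of $Q^{(1)}$ and $Q^{(2)}$, respectively. They have identical continuous marginals, target marginal $F_1$, and zero contrast. Applying their common PITs shows that they satisfy $H_{0,1}$.

**Step 4: returning to the original scale.** Apply the quantile functions of the $S^{(\ell)}_r$ to the non-target coordinates. These functions are strictly increasing, so they preserve continuous marginals and copulas. The pair of Step 3 therefore remains null.

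The same maps recover $Y_r$ from $S^{(\ell)}_r(Y_r)$ unless $Y_r$ lies in an interval of constancy of $S^{(\ell)}_r$. Those intervals have a countable image, so this event has probability at most $\|P_r^{(\ell)}-\mathcal U\|/2$. The images of the $P^{(\ell)}$ are thus within total distance $R$ of the $F^{(\ell)}$. Altogether $D_1\le R+12R+R$. ∎

## B Proof of Theorem 4.1

Constants $c,C>0$ may change from line to line. All bounds are uniform over the model.

### B.1 Parameter Relations

Let $H=\varepsilon^{-(\nu-\kappa)}$ and $\delta_r=\min(\varepsilon,1/k_r)$. Then $\delta_r^{s_r\wedge1}\le\varepsilon$. Since $n=\varepsilon^{-q-\nu/2}$,

$$k_2(k_2/n)^{1/(q-1)}\asymp\varepsilon^{-(\kappa_*-\nu)/(2q-2)}.$$

If $\kappa\ge\kappa_*$, this is bounded. Then $\eta_2\asymp n^{-1/q}$ and $J_2\asymp H=1$.

If $\kappa<\kappa_*$, then $\kappa_*-\nu=(2q-2)(\nu-\kappa)$, so $J_2\asymp H$ and $\eta_2\asymp H/k_2$. Using also $\kappa>1/s_*$, we obtain in this case

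$$nH^{q-1}\varepsilon^{q/s_*}=1,\qquad \nu-\kappa<1/s_*-1. \tag{5}$$

Because $k_r\le Ck_2$ for $r\ge2$, both cases give

$$\eta_r\le\varepsilon n^{-c},\qquad\sum_{r\ge2}J_r\le CH,\qquad H\le K,\qquad N^2\varepsilon^4\asymp KH. \tag{6}$$

We record three consequences.

- The definition of $\eta_r$ gives $N_r\ge c\max(\eta_r^{-2},k_r/\eta_r)$. Hence $N_r/k_r$ and $N/k_r$ are at least $n^c$ for $r\ge2$.
- For $r\ge3$, we have $k_r\le C\sqrt K\le CN\varepsilon^2$.
- A flexible axis has $k_r>1/\eta_r$. Therefore $s_r<1$, $\delta_r=1/k_r$ and $J_r/k_r=o(\varepsilon)$.

### B.2 Geometry of the Grids

Fix $\ell$ and $r\ge2$, and suppress these indices. Let $0=t_0<\dots<t_k=1$ be the true PIT levels of the strip boundaries. Let $\Phi$ be the piecewise linear function with $\Phi(t_a)=a/k$. Let $\xi_b$ be the oscillation of $\Phi(u)-u$ on $I_b=((b-1)/J,b/J]$.

**Lemma B.1.** *For $A$ large enough, with probability at least $1-\alpha/4$, every grid satisfies*

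$$\tfrac23\le\Phi'\le\tfrac32,\qquad J^{-1}\sum_b\xi_b^2\le A^2\delta^2. \tag{7}$$

*Proof.* Under the law of an $\eta$-draw, the probability of a strip is a sum of $N_r/k+O(1)\ge n^c$ uniform spacings. Chernoff's bound and Assumption 3.1 show that all widths $t_a-t_{a-1}$ are $(1+o(1))/k$ with probability tending to one.

Let $\widehat F$ be the empirical CDF of the true PITs of these draws. Then $|\widehat F(t_a)-a/k|\le1/N_r$. On the preceding event, $\xi_b$ is at most $2/N_r$ plus the oscillation of $\widehat F(u)-u$ on a fixed interval of length at most $4/J$.

The bias contributes at most $4L\eta/J\le C\delta$ to this oscillation. The centered part has second moment at most $C/(JN_r)\le C\delta^2$, by conditioning on the number of draws in the interval and applying the Dvoretzky–Kiefer–Wolfowitz inequality. Also $1/N_r\le C\delta$. Markov's inequality finishes the proof. ∎

Suppose an alignment keeps $k'$ strips of this axis. Then $k'=k$ if $J=1$, and $k-k'\le CJ=o(\varepsilon k)$ otherwise. Let $\phi$ map the $a$th of $k'$ equal subintervals of $[0,1]$ affinely onto the $a$th kept strip, on the PIT scale.

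**Lemma B.2.** *On the event (7), the following hold.*

*(i) Some alignment satisfies $\|\phi^{(1)}_r-\phi^{(2)}_r\|_2\le C\delta_r$ for every $r\ge2$.*

*(ii) For every alignment, $\ell$ and $r\ge2$, there is an increasing piecewise linear bijection $\tau$ of $[0,1]$ with $\|\tau'-1\|_1\le C\varepsilon$ and $\|\tau-\phi\|_1\le C\delta$. It is the identity if $J=1$.*

*Proof.* If $J=1$, then $\phi=\Phi^{-1}$ is uniformly within $\xi_1$ of the identity, which gives both claims. Suppose $J>1$.

*Part (i).* Put strip $a$ in group $b$ when $t_a\in I_b$. Then $|m_b-k/J|\le k\xi_b+1$, so (3) holds. The right endpoint of the $i$th strip of group $b$ is within $\xi_b+1/k$ of $(b-1)/J+i/k$. Thus

$$|\phi^{(1)}-\phi^{(2)}|\le\xi_b^{(1)}+\xi_b^{(2)}+C/k$$

on the subintervals belonging to group $b$. These have total length at most $C/J$. Square, integrate and use (7).

*Part (ii).* Let $\Lambda$ interpolate $\Phi$ linearly at the points $b/J$. Then $\Lambda'\in[2/3,3/2]$ and $|\Lambda-\Phi|\le\xi_b$ on $I_b$. Moreover, $\|\Lambda'-1\|_1\le\sum_b\xi_b\le AJ/k$.

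Let $i_1<\dots<i_{k'}$ be the kept indices. Let $\Pi$ be piecewise linear with $\Pi(0)=0$, $\Pi(1)=1$ and $\Pi(a/k')=i_a/k$ for $0<a<k'$. Since $\Pi'\ge k'/k$, we have $\|\Pi'-1\|_1\le2(1-k'/k)$. Both $\Pi$ and $\Phi\circ\phi$ send the $a$th subinterval into $[\Pi((a-1)/k'),\Pi(a/k')]$. Hence $\|\Pi-\Phi\circ\phi\|_1\le1/k'$.

Set $\tau=\Lambda^{-1}\circ\Pi$. A change of variables gives

$$\|\tau'-1\|_1\le\|\Lambda'-1\|_1+\|\Pi'-1\|_1\le C\varepsilon.$$

Also,

$$|\tau-\phi|\le\tfrac32\big(|\Pi-\Phi\circ\phi|+|\Phi-\Lambda|\circ\phi\big).$$

The image of Lebesgue measure under $\phi$ has bounded density. The integral of the right side is therefore at most $C(1/k+J^{-1}\sum_b\xi_b)\le C\delta$. ∎

### B.3 Aligned Contrasts

Put $c^{(\ell)}=f^{(\ell)}-f_1^{(1)}\otimes f^{(\ell)}_{-1}$, so that $H_{0,1}$ means $c^{(1)}=c^{(2)}$. These functions have the smoothness in Assumption 3.2, with a larger constant. In particular,

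$$|c^{(\ell)}(\boldsymbol u)-c^{(\ell)}(\boldsymbol v)|\le C\sum_r|u_r-v_r|^{s_r\wedge1}. \tag{8}$$

Let $\phi^{(\ell)}$ and $\tau^{(\ell)}$ act coordinatewise, as the identity on axis 1. Let $\mathsf E_r$ average over the $k_r'$ equal subintervals of axis $r$, with $k_1'=k_1$, and let $\mathsf E=\prod_r\mathsf E_r$. Define

$$g_\pi=\mathsf E\big(c^{(1)}\circ\phi^{(1)}-c^{(2)}\circ\phi^{(2)}\big).$$

Its values are the differences between the averages of $c^{(1)}$ and $c^{(2)}$ over matched cells.

**Lemma B.3.** *On the event (7), every alignment satisfies $D_1\le C(\|g_\pi\|_2+\varepsilon)$. Under $H_{0,1}$, some alignment satisfies $\|g_\pi\|_2\le C\varepsilon$.*

*Proof.* The second claim follows from Lemma B.2(i), (8) and Jensen's inequality.

For the first claim, put $g=c^{(1)}\circ\tau^{(1)}-c^{(2)}\circ\tau^{(2)}$ and use the working PITs $(\tau_r^{(\ell)})^{-1}\circ F_r^{(\ell)}$. The transformed non-target marginals have densities $(\tau_r^{(\ell)})'$. The density of the contrast is obtained from $g$ by multiplying each of its two terms by the corresponding Jacobian. The Jacobians are within $C\varepsilon$ of $1$ in $L^1$, so Proposition 2.1 gives

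$$D_1\le C(\|g\|_1+\varepsilon).$$

On a flexible axis, the increments of $\tau_r^{(\ell)}$ over the $k_r'$ subintervals sum to one. By (8) and concavity, $\|g-\mathsf E_rg\|_1\le C(k_r')^{-s_r}\le C\varepsilon$. This bound persists after averaging in other coordinates.

On any other axis, the sections of $g$ have bounded $C^{s_r}$ norm, as do the sections of its averages in other coordinates. On each run of $\lceil s_r\rceil$ subintervals, such a section is within $Ck_r^{-s_r}$ of a polynomial of degree less than $\lceil s_r\rceil$. A polynomial of this degree with zero average on each subinterval has too many zeros unless it vanishes. Equivalence of norms and rescaling therefore give $\|u\|_1\le C(\|\mathsf E_ru\|_1+\varepsilon)$ for each such section $u$.

Treating the axes in turn yields $\|g\|_1\le C(\|\mathsf Eg\|_1+\varepsilon)$. Finally, Lemma B.2(ii), (8) and Jensen's inequality give $\|\mathsf Eg-g_\pi\|_1\le C\varepsilon$. ∎

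### B.4 A Poisson Inequality

**Lemma B.4.** *Let $V_a,W_a$ be independent Poisson variables with means at most $\bar\lambda$, for at most $K$ indices $a$. Put $T=\sum_a\{(V_a-W_a)^2-V_a-W_a\}$ and $\Sigma=\sum_a(\mathbb EV_a-\mathbb EW_a)^2$. Then $\mathbb ET=\Sigma$ and $\operatorname{Var}T\le8(K\bar\lambda^2+\bar\lambda\Sigma)$. For $0\le t\le1/(4+4\bar\lambda)$,*

$$\log\mathbb Ee^{-t(T-\Sigma)}\le Ct^2(K\bar\lambda^2+\bar\lambda\Sigma).$$

*Proof.* By independence, it suffices to treat one index. Let the means be $v,w$ and put $\mu=v-w$. Poisson moments give mean $\mu^2$ and variance $2(v+w)^2+4(v+w)\mu^2$.

Put $Z=V+W$, $\omega=V-W-\mu$ and $\Upsilon=\omega^2-Z$, so that $T-\mu^2=2\mu\omega+\Upsilon$. As $|4t\mu|\le1$, we have $\log\mathbb Ee^{-4t\mu\omega}\le Ct^2\bar\lambda\mu^2$. Since $\mathbb E\Upsilon=0$ and $\Upsilon\ge-Z$, Taylor's formula gives

$$\mathbb Ee^{-2t\Upsilon}\le1+2t^2\,\mathbb E[\Upsilon^2e^{2tZ}].$$

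The last expectation is at most $C\bar\lambda^2$, as follows.

- If $\bar\lambda\ge1$, use Cauchy–Schwarz with $\mathbb E\Upsilon^4\le C\bar\lambda^4$ and $\mathbb Ee^{4tZ}\le C$.
- If $\bar\lambda<1$, then $|\Upsilon|\le3\bar\lambda$ on $\{Z\le1\}$. The rest contributes at most $\mathbb E[(Z+1)^4e^Z\mathbf 1\{Z\ge2\}]\le C\bar\lambda^2$.

Cauchy–Schwarz combines the two exponential bounds. ∎

### B.5 Completion of the Proof

**Step 1: table means.** Condition on grids satisfying (7), and let $m_{r,a}$ be the PIT widths of the strips. For $r\ge3$,

$$\mathbb E(\widehat m_{r,a}/m_{r,a}-1)^2\le C(\varepsilon^2+k_r/N)\le C\varepsilon^2.$$

By the Markov and Chernoff inequalities, with probability at least $1-\alpha/4$ both populations satisfy, for all $r\geq3$,

$$\min_a\widehat m_{r,a}\ge\frac1{2k_r},\qquad\frac1{k_r}\sum_a(m_{r,a}/\widehat m_{r,a}-1)^2\le C\varepsilon^2. \tag{9}$$

Condition also on such frequencies. With unlimited lists, all entries of the four tables would be independent Poisson variables. Since $N/k_2\ge n^c$, the actual tables agree with these with probability $1-o(1)$. We analyze the Poisson version.

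By Assumption 3.1, the mean of $Z^{(\ell)}_{\boldsymbol a}$ is the cell average of $f^{(\ell)}$ multiplied by

$$\lambda\{1+O(\varepsilon)\}\prod_{r\ge3}m_{r,a_r}/\widehat m_{r,a_r}.$$

The same holds for $\widetilde Z^{(\ell)}$ with $f_1^{(1)}\otimes f_{-1}^{(\ell)}$ in place of $f^{(\ell)}$. In particular, all means are at most $C\lambda$.

An alignment uses each strip at most once and keeps $K'=(1-o(1))K$ cells. Writing $\Sigma_\pi=\mathbb ET_\pi$, (9) therefore gives, simultaneously for all $\pi$,

$$\Big|\{\Sigma_\pi/(\lambda^2K')\}^{1/2}-\|g_\pi\|_2\Big|\le C\varepsilon. \tag{10}$$

Put $\Sigma_0=\lambda^2K\varepsilon^2$. By (6), $\varepsilon^2\Sigma_0\asymp H\ge1$ and $\lambda\varepsilon^2\le C$.

**Step 2: level.** Under the null, Lemma B.3 and (10) give an alignment, determined by the grids, with $\Sigma_\pi\le C\Sigma_0$. Lemma B.4 gives $\operatorname{Var}T_\pi\le C\Sigma_0^2$. For large $A'$, Chebyshev's inequality bounds the conditional probability of (4) by $\alpha/4$.

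**Step 3: power.** Fix $C_1\ge\max(1,2A')$. If $D_1/\varepsilon$ is large enough, Lemma B.3 and (10) give $\Sigma_\pi\ge C_1\Sigma_0$ for every $\pi$. Apply Lemma B.4 with $t=c\varepsilon^2$. For small $c$, its bound is at most $t\Sigma_\pi/4$. Hence

$$\mathbb P(T_\pi\le\Sigma_\pi/2)\le e^{-t\Sigma_\pi/4}\le e^{-c'C_1H},$$

where $c'$ does not depend on $C_1$.

At most $e^{CJ_r}$ integer vectors satisfy (3), so there are at most $e^{CH}$ alignments. For large $C_1$, a union bound makes the conditional acceptance probability at most $\alpha/4$. In both steps, adding the exceptional events gives total error at most $3\alpha/4+o(1)$.

**Step 4: known marginals.** Take $\nu=\kappa$, the true quantile grids and the identity alignment. Form each table from $\mathrm{Poisson}(N)$ vectors without stratification or thinning. Then (10) holds with $\lambda=N/K$, and Steps 2–3 apply with $H=1$. ∎

## C Proofs of Theorem 4.2 and Corollary 4.3

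### C.1 Certifying Distance from the Null

For $0\le t\le1$, define

$$\Psi_t(F)=\sup_E\Big(F-F_1\otimes F_{-1}-t\bigotimes_{r=1}^pF_r\Big)(E).$$

**Lemma C.1.** *We have $D_1\ge|\Psi_t(F^{(1)})-\Psi_t(F^{(2)})|/(p+3)$. If the cross-association measure of $F$ has density $\psi$, then $\Psi_t(F)=\int(\psi-t)_+$.*

*Proof.* The three probability measures in the definition have the same marginals. Under each of them, the quantile functions invert the PITs almost surely. Thus $\Psi_t(F)$ is the mass of the positive part of $G-\mathcal U\otimes G_{-1}-t\,\mathcal U^{\otimes p}$. It therefore takes the same value on both members of a null pair. The original definition shows that it is $(3+tp)$-Lipschitz in total variation. ∎

### C.2 Proof of Theorem 4.2

**Step 1: common setup.** We may replace each sample size by an independent $\mathrm{Poisson}(2n)$ variable. Any fixed-size test can be run in that experiment with $o(1)$ additional error. If $\mathcal L_g$ is the likelihood ratio of a Poisson process with intensity $(1+g)\mathsf m$ to one with intensity $\mathsf m$, then under the latter

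$$\mathbb E[\mathcal L_g\mathcal L_{g'}]=\exp\int gg'\,\mathrm d\mathsf m. \tag{11}$$

Take $\boldsymbol x_0=0$ and $\boldsymbol X$ uniform on $[-1,1]^d$. Fix a smooth function $0\le\chi\le1$, supported in this cube and equal to one on $[-1/2,1/2]^d$. Put $\chi_a(\boldsymbol x)=\chi(\boldsymbol x/a^{1/\beta})$, with $\chi_a=1$ if $d=0$. Then

$$\mathbb E\chi_a^2\le a^{q-2},\qquad a|1-\chi_a(\boldsymbol x)|\le(2\|\boldsymbol x\|_\infty)^\beta. \tag{12}$$

Fix a smooth $\theta$ supported in $(0,1)$, with $\int\theta=0$, $-1/2\le\theta\le1$, and $\theta=1$ on some interval. Given an amplitude $\rho$ and integers $k_r\asymp\rho^{-1/s_r}$, put $K=\prod_rk_r$ and

$$\theta_{\boldsymbol a}(\boldsymbol y)=\prod_r\theta(k_ry_r-a_r),\qquad 0\le a_r<k_r.$$

These functions have disjoint supports, take values in $[-1/2,1]$, and integrate to zero in each coordinate. Any sum of the $\rho\theta_{\boldsymbol a}$ with coefficients in $[-1,1]$ has bounded sectional Hölder norms. Together with (12), this verifies Assumptions 3.1–3.2 for the laws below when $L$ is large.

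**Step 2: the classical bound.** Let population 1 have uniform responses. Give population 2 the conditional density $1+\rho\chi_\rho\sum_{\boldsymbol a}\zeta_{\boldsymbol a}\theta_{\boldsymbol a}$, with independent fair signs $\zeta_{\boldsymbol a}$. All marginals are uniform, and Lemma C.1 with $t=0$ gives $D_1\ge c\rho$.

By (11), the second moment of the mixture likelihood ratio relative to the uniform null is at most

$$\cosh(2n\rho^q/K)^K\le\exp(Cn^2\rho^{2q+\kappa}).$$

This is arbitrarily close to one when $\rho$ is a small multiple of $n^{-2/(2q+\kappa)}$. The claims for known marginals and for $\kappa\ge\kappa_*$ follow.

**Step 3: randomly displaced patterns.** Suppose $\kappa<\kappa_*$, so that $s_*<1$. Set

$$m=\lceil\log^4n\rceil,\qquad\rho=\varepsilon_n/m,\qquad J=\lceil H\rceil .$$

Take $k_r=\lceil\rho^{-1/s_r}\rceil$ for $r\ne2$. Let $k_2$ be the least multiple of $12mJ$ above $\rho^{-1/s_*}$. By (5), $k_2\asymp\rho^{-1/s_*}$ and $\eta:=3mJ/k_2\to0$.

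Divide the cube along axis 2 into $J$ equal blocks, and each block into thirds. Partition each middle third into $M=K/(12mJ)$ boxes, each consisting of $4m$ consecutive cells along axis 2. Define

$$w_i=(-1)^i\binom{2m}{m+i}\Big/\binom{2m}{m},\qquad|i|\le m,$$

and $w_i=0$ otherwise. For each box, independently draw $\zeta\in\{1,-1/2\}$ with probabilities $1/3$ and $2/3$, so that $\mathbb E\zeta=0$. Give the functions $\theta_{\boldsymbol a}$ of its first $2m+1$ cells the coefficients $\rho\zeta w_{-m},\dots,\rho\zeta w_m$. Let $\psi$ be the sum over all boxes.

For each block, independently draw $B\sim\mathrm{Binomial}(m,1/2)$. Let $\psi_B$ be $\psi$ translated by $B/k_2$ along axis 2 within that block. Each translated pattern stays in its box. Let $h_B(y_2)$ equal $-\eta B/m$, $0$ and $\eta B/m$ on the three thirds of the block.

For $\sigma=\pm1$, give the two populations the conditional densities

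$$1+\chi_\rho(\boldsymbol x)\psi(\boldsymbol y),\qquad 1+\chi_\eta(\boldsymbol x)h_B(y_2)+\sigma\chi_\rho(\boldsymbol x)\psi_B(\boldsymbol y). \tag{13}$$

At $\boldsymbol x_0$, the second marginal of population 2 has density $1+h_B$, and all other marginals are uniform. Its PIT equals $y_2-B/k_2$ on each middle third, which exactly undoes the translation. Consequently

$$f^{(1)}=1+\psi,\qquad f^{(2)}=1+\sigma\psi,$$

and the cross-association densities are $\psi$ and $\sigma\psi$.

**Step 4: separation.** For $\sigma=1$ the null holds. For $\sigma=-1$, put $t=\rho m/(m+1)$. Since $\zeta\theta_{\boldsymbol a}\in[-1/2,1]$ and $w_i\in[-m/(m+1),1]$, we have $-\psi\le t$. Thus $\Psi_t(F^{(2)})=0$.

Every box with $\zeta=1$ contains a set of volume $c/K$ on which $\psi=\rho$. With probability tending to one, at least a quarter of the $K/(12m)$ boxes have $\zeta=1$. On this event Lemma C.1 gives

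$$D_1\ge c\rho/m^2\ge c\,\varepsilon_n(\log n)^{-12}. \tag{14}$$

**Step 5: likelihood ratios in one block.** Under either prior, the data in different blocks are independent. Let $\mathcal L_\sigma$ be the mixture likelihood ratio of both samples in one block, relative to uniform responses. Define

$$\mu_0=\frac{4n\eta^2\,\mathbb E\chi_\eta^2}{3J},\qquad\mu=2n\rho^2\,\mathbb E\chi_\rho^2\,\|\theta_{\boldsymbol a}\|_2^2\sum_iw_i^2,\qquad\gamma(u)=\frac{\sum_iw_iw_{i+u}}{\sum_iw_i^2}.$$

By (5), (12) and the identity $n^2\varepsilon_n^{2q+\kappa}=H$,

$$\mu_0\le Cm^{q-q/s_*}\le1,\qquad M\mu^2\le Cm\,n^2\rho^{2q+\kappa}/J\le Cm^{1-2q-\kappa}\le1.$$

Primes denote independent copies. The two perturbations of population 2 in (13) have disjoint supports, so (11) gives

$$\mathbb E[\mathcal L_\sigma\mathcal L_{\sigma'}]=\mathbb E\big[e^{\mu_0BB'/m^2}\,\Gamma\{\sigma\sigma'\gamma(B-B')\}\big],\qquad\Gamma(z)=\big(\mathbb Ee^{\mu(1+z)\zeta\zeta'}\big)^M.$$

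All moments of $\zeta\zeta'$ are squares. Hence $\Gamma(z)=\sum_lb_lz^l$ with $b_l\ge0$. Hoeffding's lemma gives $\Gamma(2)\le e^{9M\mu^2/2}$, so $b_l\le C2^{-l}$. The even terms cancel in the difference of likelihood ratios:

$$\mathbb E(\mathcal L_1-\mathcal L_{-1})^2=4\sum_{l\text{ odd}}b_l\,\mathbb E\big[e^{\mu_0BB'/m^2}\gamma(B-B')^l\big]. \tag{15}$$

**Step 6: the odd terms.** By the binomial theorem and Parseval's identity, $\gamma(u)=(-1)^u\mathbb Ee^{\mathrm iu\Omega}$. Here $\Omega$ has density proportional to $\cos^{4m}(\omega/2)$ on $[-\pi,\pi]$. The normalizing integral is $2\pi\binom{4m}{2m}2^{-4m}\ge2\pi/(4m+1)$, and $\cos(\omega/2)\le e^{-\omega^2/8}$. Therefore

$$\mathbb P(|\Omega|>v)\le(4m+1)e^{-mv^2/2}.$$

For odd $l$, the expectation in (15) equals $\mathbb E\,\Xi(\pi+\Omega_1+\dots+\Omega_l)$, where the $\Omega_i$ are independent copies and

$$\Xi(\omega)=\mathbb E\big[e^{\mu_0BB'/m^2}e^{\mathrm i\omega(B-B')}\big].$$

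Always $|\Xi|\le e$. If $|\omega-\pi|\le1$, conditioning on $B'$ gives

$$|\Xi(\omega)|\le\max_{0\le v\le1/m}\Big|\frac{1+e^{\mathrm i\omega+v}}2\Big|^m\le(3/4)^m.$$

The event $|\Omega_1+\dots+\Omega_l|>1$ requires $|\Omega_i|>1/l$ for some $i$. For odd $l\le m^{1/3}$, the expectation in (15) is thus bounded in absolute value by

$$(3/4)^m+e\,l(4m+1)e^{-m^{1/3}/2}.$$

The terms with $l>m^{1/3}$ sum to at most $C2^{-m^{1/3}}$. Hence (15) is at most $Ce^{-cm^{1/3}}$.

By Cauchy–Schwarz and subadditivity over blocks, the two full mixtures are within total variation

$$CJe^{-cm^{1/3}/2}\longrightarrow0,$$

because $J$ is polynomial in $n$ and $m^{1/3}\ge(\log n)^{4/3}$. Every level-$\alpha$ test therefore has average power at most $\alpha+o(1)<1-\alpha$ over the alternatives satisfying (14). ∎

### C.3 Proof of Corollary 4.3

*Proof.* Label a roughest coordinate as axis 2.

For the upper bound, treat axis 1 exactly like the axes $r\ge3$, omit the tables $\widetilde Z^{(\ell)}$, and set $\lambda=2^{1-p}N/K$ and $c^{(\ell)}=f^{(\ell)}$. Use working PITs in all coordinates and the contrast $P^{(1)}-P^{(2)}$ in (2). The upper bound of Proposition 2.1 still holds: Step 2 of Appendix A makes all marginals uniform, and $(Q^{(1)},Q^{(1)})$ serves as the null pair in Step 3. Appendix B then applies unchanged.

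For the lower bound, every null pair in Appendix C.2 has equal copulas. Lemma C.1 applies to the new distance because $\Psi_t$ depends only on the copula. ∎
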